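# Sharp Risk Certificates from Data-Adaptive Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum empirical mean squared error (MSE) of a Lipschitz decoder class can be bounded from below by solving the regression problem separately on disjoint blocks of observations. Kumar and Kargaran showed that random blocks of a fixed size can retain an arbitrarily small fraction of the optimal risk. We ask how much is retained when the blocks are chosen from the data. For scalar targets, the worst-case fraction is exactly $1-1/b$: every data set on every pseudometric space has a partition into blocks of at most $b$ observations that retains this fraction, and the constant cannot be increased. The worst-case additive loss for bounded targets has order $b^{-2}$. Neither guarantee depends on the sample size, the dimension, or the Lipschitz bound. Both also hold for isotonic regression on any partial order, and both carry over to lower confidence bounds on optimal population risk. For targets in the plane, no fixed block size guarantees any positive fraction.

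## 1. Introduction

A lower bound on the risk of a decoder class can show that further fitting within the class is futile. Kumar and Kargaran (2026) obtain such bounds from blocks of $b$ observations. They prove that, for independent and identically distributed (iid) blocks, no fixed $b$ retains a uniform fraction of optimal class risk. They also observe that one of their calibration methods stays valid when the blocks depend on the data, and one of their experiments groups nearest neighbors. This leaves open whether the weakness of small blocks comes from their size or from the way they are chosen.

Two examples separate these causes. First, suppose that $n/2$ well-separated feature values are each observed twice, with targets $0$ and $1$. A random pairing retains a fraction $1/(n-1)$ of the minimum total squared error in expectation. Pairing equal feature values retains all of it.

Second, suppose that all $n$ feature values coincide, one target equals $1$, and the others equal $0$. The minimum total squared error is $1-1/n$, but no partition into blocks of size at most $b$ retains more than $1-1/b$. We prove that this second example, as $n\to\infty$, is the worst case over all feature spaces and data sets.

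*The best partition.* Let $a_n$ be the minimum empirical MSE. Let $d_{n,b}$ be the largest lower bound on $a_n$ obtained by adding the minima of disjoint blocks of size at most $b$. If the targets lie in an interval of squared length $B$, Theorems 5 and 6 give

$$
0\le a_n-d_{n,b}\le \min\left\{\frac{a_n}{b},\ \frac{2B}{(b+1)^2}\right\}. \tag{1}
$$

The relative bound is sharp for every $b$, and the additive bound is sharp within a factor of eight. For random partitions, the exact worst-case fraction is only $(b-1)/(n-1)$ (Proposition 2).

*Computation and calibration.* The proofs represent the optimal residuals by a weighted forest and divide that forest into small components. Given the forest, the construction takes $O(n^2)$ arithmetic operations. The resulting lower confidence bound differs from the full-sample bound by at most the right side of (1) (Corollary 7).

*Scope.* The bounds in (1) are deterministic and use no covering or compactness assumption. They do require scalar targets: Theorem 8 shows that both fail in $\mathbb R^2$.

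## 2. Related Work

*Blockwise bounds on class risk.* Gottlieb et al. (2017) study Lipschitz regression in metric spaces, and Müller et al. (2025) study distribution-free lower bounds on class risk. The closest work is Kumar and Kargaran (2026), from which we take the block minima, the dual bound, and the calibration inequality. Their accuracy bound for blocks depends on covering numbers, and they give no accuracy guarantee for data-dependent blocks.

*Grouping in stochastic optimization.* Mak et al. (1999) bound an optimal value by expected sample-average minima. Ryan et al. (2020) optimize the grouping of scenarios to strengthen decomposition bounds. The idea of choosing groups is therefore established. We determine the exact worst-case value of the best grouping for Lipschitz and isotonic least squares.

*Matchings of violated constraints.* Property testing compares the distance to monotonicity or to the Lipschitz property with matchings of violated pairs. This approach covers Hamming distance (Fischer et al., 2002; Chakrabarty and Seshadhri, 2013) and absolute error (Berman et al., 2014; Lange et al., 2023). A matching argument also gives the factor $1/2$ in our case $b=2$. For squared error, pairs cannot guarantee more, and our contribution is the sharp result for all larger blocks.

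*Sparse approximation.* Maurey's sampling argument gives squared errors of order $1/b$ in Hilbert space (Pisier, 1981). Adiprasito et al. (2020) prove related dimension-free partition theorems. Applied to matchings, sampling bounds the number of constraints involving each observation, but it does not bound the sizes of the connected components. A partition into blocks requires the latter.

## 3. Block Minima and the Dual Forest

*Block minima.* Fix observations $(u_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, with targets in an interval of length $D>0$, and write $B=D^2$. For a feature pseudometric $d$ and Lipschitz bound $\kappa$, put $\gamma_{ij}=\kappa d(u_i,u_j)$. For $S\subseteq[n]$, define

$$
F(S)=\min_{v\in\mathbb R^S}\Big\{\sum_{i\in S}(y_i-v_i)^2:\ v_i-v_j\le\gamma_{ij}\ \text{ for all } i,j\in S\Big\},
$$

and set

$$
a_n=\frac{F([n])}{n},\qquad d_{n,b}=\frac1n\max_{\mathcal P}\sum_{S\in\mathcal P}F(S).
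$$

The maximum ranges over partitions of $[n]$ into blocks of size at most $b$. Restricting a full-sample minimizer to the blocks shows that $d_{n,b}\le a_n$.

The inequalities in Sections 3 and 4 use only that $\gamma_{ij}\in[0,\infty]$, $\gamma_{ii}=0$, and $\gamma_{ik}\le\gamma_{ij}+\gamma_{jk}$. They therefore cover isotonic regression, where $\gamma_{ij}=0$ if $u_i\preceq u_j$ and $\gamma_{ij}=\infty$ otherwise.

*Loads.* Given nonnegative edge weights $\pi$ on a forest, the *load* of vertex $i$ is $x_i=\sum_{e\ni i}\pi_e$. Choose signs $\sigma_i\in\{\pm1\}$ that differ across every edge. On a tree with $m\ge2$ vertices, every load vector satisfies

$$
\sum_i\sigma_ix_i=0,\qquad \|x\|^2\ge\frac{m}{m-1}\,x_o^2\quad\text{for every vertex }o. \tag{2}
$$

The identity holds because each edge contributes once with each sign. The inequality then follows from Cauchy–Schwarz. We write $x_S$ for the restriction of $x$ to $S$.

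The next lemma combines the dual bound of Kumar and Kargaran with the standard cycle-cancelling argument for transportation problems (Ahuja et al., 1993).

**Lemma 1 (Forest representation of the residuals).** *Let $v^*$ attain $F([n])$. There is a forest on $[n]$, with signs $\sigma$, weights $\pi$, and loads $x$, such that $y_i-v_i^*=\sigma_ix_i$ for every $i$ and $x_i+x_j\le D$ for every edge $ij$. In particular, $F([n])=\|x\|^2$. If $x'$ is the load vector of any nonnegative weights on the forest edges inside $S$, then*

$$
F(S)\ge 2\langle x,x'\rangle-\|x'\|^2. \tag{3}
$$

**Proof.** Put $r=y-v^*$. Call an ordered pair $(i,j)$ with $i\ne j$ *tight* if $v_i^*-v_j^*=\gamma_{ij}$. The optimality condition for projection onto a polyhedron gives

$$
r=\sum_{(i,j)\text{ tight}}\pi_{ij}(\mathbf e_i-\mathbf e_j),\qquad \pi_{ij}\ge0 .
$$

Choose such a representation with minimum total weight and, subject to that, minimum support.

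Suppose that $\pi_{ij}$ and $\pi_{jk}$ are both positive. If $i=k$, both weights can be reduced. Otherwise $(i,k)$ is tight by the triangle inequality, and a small amount of weight on both pairs can be replaced by the same amount on $(i,k)$. Either change lowers the total weight. Hence no vertex has both incoming and outgoing weight.

Set $\sigma_i=1$ at vertices with outgoing weight and $\sigma_i=-1$ elsewhere. Then the support is bipartite and $r_i=\sigma_ix_i$. Alternately adding and subtracting weight around a cycle would preserve $r$ and the total weight while removing an edge. The support is therefore a forest. For an edge directed from $i$ to $j$, we have $x_i+x_j=r_i-r_j=y_i-y_j-\gamma_{ij}\le D$.

For (3), put $r_i'=\sigma_ix_i'$ and let $v$ be feasible on $S$. All forest edges are tight, so $\langle r',v\rangle\le\langle r',v^*\rangle$. With all vectors restricted to $S$,

$$
\|y-v\|^2\ge2\langle r',y-v\rangle-\|r'\|^2\ge2\langle r',r\rangle-\|r'\|^2 .
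$$

The last expression is the right side of (3). ∎

The forest first gives the exact benchmark for random blocks. For iid observations, write $\mathcal W_b=\mathbb E[F([b])]/(b-1)$ for the expected block score of Kumar and Kargaran.

**Proposition 2 (Exact guarantee for random blocks).** *Let $2\le b\le n$, and let $S$ be a uniformly random subset of $[n]$ of size $b$. Then*

$$
\mathbb E[F(S)]\ge\frac{b(b-1)}{n(n-1)}F([n]),
$$

*with equality for some data set having $F([n])>0$. If $b$ divides $n$, the worst-case expected fraction retained by a uniformly random partition into blocks of size $b$ is therefore $(b-1)/(n-1)$. Under iid sampling, $\mathcal W_b/b$ is nonincreasing in $b$.*

**Proof.** Restrict $\pi$ to the edges inside $S$. The resulting loads satisfy $0\le x'\le x$, so (3) gives

$$
F(S)\ge\langle x,x'\rangle=\sum_{ij\subseteq S}\pi_{ij}(x_i+x_j).
$$

The same sum over all edges equals $\|x\|^2$, and each edge lies in $S$ with probability $b(b-1)/[n(n-1)]$. Equality holds if two observations share a feature value and have different targets, while $\gamma_{ij}\ge D$ for all other pairs. The remaining assertions follow by summing over blocks and by averaging over the data. ∎

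## 4. Guarantees for Data-Adaptive Blocks

By (3), it suffices to approximate $x$ by the loads of a subforest with small components. For a tree $T$ with nonnegative weights $\pi$ and loads $x$, define

$$
\Lambda_b(T,\pi)=\min\|x-x'\|^2 .
$$

Here $x'$ ranges over the loads of nonnegative weights on $T$ whose positive edges form components with at most $b$ vertices. These loads form a finite union of polyhedral cones, so the minimum is attained.

### 4.1 Removing One Edge

Deleting an edge changes the loads at its two ends. We reduce the squared error by spreading each change evenly over its side of the tree. A suitable choice of edge keeps all weights nonnegative.

**Lemma 3 (A feasible cut).** *Let $T$ be a tree on $m\ge2$ vertices with nonnegative weights $\pi$, loads $x$, and signs $\sigma$. For an edge $f$, let $k_f$ be the size of the smaller component of $T-f$. Let $e$ minimize $\pi_f/k_f$, and let $\delta$ be the minimum. Denote the components of $T-e$ by $P$ and $Q$, where $k=|P|\le \ell=|Q|$.*

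1. *There are nonnegative weights $\pi^\circ$ on $T-e$, with loads $x^\circ$, such that $\sigma_i(x_i-x_i^\circ)$ is constant on $P$ and constant on $Q$. The constants have absolute values $\delta$ and $\delta k/\ell$, respectively.*
2. *Every load vector $x'$ on $T-e$ satisfies*
$$
\|x-x'\|^2=\Delta+\|x^\circ-x'\|^2,\qquad \Delta=\frac{\delta^2km}{\ell}. \tag{4}
$$
3. *Every vertex has $x_i\ge\delta$. Both ends of $e$ have $x_i\ge(2k-1)\delta$. Some vertex has $x_i\ge(m-1)\delta$.*

**Proof.** Write $w(s)=\min\{s,m-s\}$.

*New weights.* Fix $Z\in\{P,Q\}$ and root it at the end $z$ of $e$ that it contains. For $i\in Z$, let $n_i$ count $i$ and its descendants. Let $f_i$ be the edge from $i$ to its parent, with $f_z=e$. Define

$$
\pi^\circ_{f_i}=\pi_{f_i}-\sigma_i\sigma_z\,\pi_e\frac{n_i}{|Z|}.
$$

This gives $\pi^\circ_e=0$. Since $w(s)/s$ is nonincreasing,

$$
\pi_e\frac{n_i}{|Z|}=\delta\,\frac{w(|Z|)}{|Z|}\,n_i\le\delta\,w(n_i)\le\pi_{f_i},
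$$

so all new weights are nonnegative. The children $j$ of $i$ have sign $-\sigma_i$, and their counts $n_j$ sum to $n_i-1$. Hence $x_i-x_i^\circ=\sigma_i\sigma_z\pi_e/|Z|$. Since $\pi_e=k\delta$, this proves the first assertion.

*Orthogonality.* By the identity in (2), applied on each side, $x-x^\circ$ is orthogonal to every load vector on $T-e$. Its squared norm is $k\delta^2+k^2\delta^2/\ell=\Delta$. This proves (4).

*Load bounds.* If the components of $T-i$ have sizes $s_1,s_2,\dots$, then $x_i\ge\delta\sum_jw(s_j)\ge\delta$. At a centroid of $T$, all $s_j\le m/2$, which gives $x_i\ge(m-1)\delta$.

At an end of $e$, that edge contributes $k\delta$. The other components have sizes at most $\ell-1$, so each satisfies $w(s_j)\ge\min\{s_j,k\}$. Their sizes sum to at least $k-1$, so their edges contribute at least $(k-1)\delta$. ∎

### 4.2 The Sharp Relative Guarantee

Repeated cutting can waste capacity, because the last cut may leave two components much smaller than $b$. In that case we compare the cut with a second option: keep $P$ attached, and solve the problem on $Q$ with block size $b-k$. The induction uses a strengthened inequality, which is an equality at the center of a star with equal weights.

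**Proposition 4 (Approximation of tree loads).** *Let $T$ have $m\ge2$ vertices, nonnegative weights $\pi$, and loads $x$. For every $1\le b\le m$ and every vertex $o$,*

$$
b\,\Lambda_b(T,\pi)\le\|x\|^2-\frac{(b-1)m}{(m-1)^2}\,x_o^2 . \tag{5}
$$

**Proof.** Write $\Lambda=\Lambda_b(T,\pi)$. For $b=1$, we have $\Lambda=\|x\|^2$. For $b=m$, we have $\Lambda=0$, and (5) follows from (2).

We use induction on $m$, simultaneously for all $b$ and $o$. We may assume that $2\le b<m$, that $x\ne0$, and that $o$ has maximum load. Apply Lemma 3.

*Case 1: $\ell\ge b$.* Put $h=mx_o/(m-1)$. Then $\delta\le h/m$, and (5) is equivalent to

$$
\|x\|^2-b\Lambda\ge(b-1)h^2/m .
$$

For $Z\in\{P,Q\}$, let $\Psi_Z=\|x_Z^\circ\|^2-b\Lambda_b(Z,\pi^\circ)$. This is nonnegative, by induction if $|Z|\ge b$ and because $\Lambda_b(Z,\pi^\circ)=0$ otherwise. Equation (4) gives

$$
\|x\|^2=\Delta+\|x^\circ\|^2,\qquad \Lambda\le\Delta+\Lambda_b(P,\pi^\circ)+\Lambda_b(Q,\pi^\circ).
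$$

Consequently,

$$
\|x\|^2-b\Lambda\ge\Psi_P+\Psi_Q-(b-1)\Delta,\qquad \Delta\le h^2\Big(\frac1\ell-\frac1m\Big).
$$

It suffices to show that $\Psi_Z\ge(b-1)h^2/\ell$ for the side $Z$ containing $o$.

If $o\in Q$, then

$$
x_o^\circ\ge h\Big(1-\frac1m\Big)-\frac{hk}{m\ell}=h\Big(1-\frac1\ell\Big),
$$

and induction gives the required bound.

If $o\in P$, then $k\ge2$. Indeed, $k=1$ would give $0<x_o=\delta\le x_o/(m-1)$, which is impossible for $m\ge3$. Moreover,

$$
x_o^\circ\ge h(1-2/m)\ge h(1-1/k).
$$

For $k\ge b$, induction gives $\Psi_P\ge(b-1)h^2/k\ge(b-1)h^2/\ell$. For $k<b$, inequality (2) gives

$$
\Psi_P=\|x_P^\circ\|^2\ge\frac{k}{k-1}\,h^2\Big(1-\frac2m\Big)^2\ge h^2\Big(1-\frac1\ell\Big)\ge\frac{(b-1)h^2}{\ell}.
$$

The middle inequality uses $(1-1/k)(1-1/\ell)=1-(m-1)/(k\ell)\le(1-2/m)^2$.

*Case 2: $\ell<b$.* Put $t=m-b$ and $b'=b-k=\ell-t$. Then $1\le t<k\le\ell$ and $1\le b'\le\ell-1$. Both sides of the cut are small enough, so

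$$
\Lambda\le\Delta=\frac{\delta^2km}{\ell}\le2k\delta^2. \tag{6}
$$

For the second option, restrict the original weights $\pi$ to $Q$, and call the resulting loads $\bar x$. They agree with $x$ except at the end $q\in Q$ of $e$, where $\bar x_q=x_q-k\delta$. Take weights attaining $\Lambda_{b'}(Q,\pi)$ and extend them by the original weights on $e$ and $P$. The error is unchanged, and every component has at most $b'+k=b$ vertices. Therefore

$$
\Lambda\le\Lambda_{b'}(Q,\pi). \tag{7}
$$

Let $J$ denote the right side of (5).

*Case 2a: $o\in P$.* Since $b\le m-1$, we have $(b-1)m/(m-1)^2<1$, so $J\ge\|x_Q\|^2$. Induction and (7) give $\|\bar x\|^2\ge b'\Lambda$. Using $x_q\ge(2k-1)\delta$, then $k\ge2$ and (6),

$$
J\ge\|\bar x\|^2+k\delta(2x_q-k\delta)\ge b'\Lambda+k(3k-2)\delta^2\ge b'\Lambda+2k^2\delta^2\ge b\Lambda .
$$

*Case 2b: $o\in Q$.* For $s>1$, define the positive decreasing function

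$$
\beta(s)=1-\frac{(s-t-1)s}{(s-1)^2}=\frac{t-1}{s-1}+\frac{t}{(s-1)^2}.
$$

Then $J=\sum_{i\ne o}x_i^2+\beta(m)x_o^2$. The right side of (5) for $Q$ and $b'$ is

$$
\bar J=\sum_{i\in Q\setminus\{o\}}\bar x_i^2+\beta(\ell)\bar x_o^2 .
$$

Induction and (7) give $\bar J\ge b'\Lambda$, while (2) gives $\bar J\ge t\ell\,\bar x_o^2/(\ell-1)^2$. Since $x\ge\bar x\ge0$ on $Q$,

$$
J\ge\|x_P\|^2+\bar J-\big(\beta(\ell)-\beta(m)\big)\bar x_o^2\ge\|x_P\|^2+(1-\eta)\bar J,
$$

where

$$
\eta=\big(\beta(\ell)-\beta(m)\big)\frac{(\ell-1)^2}{t\ell}
=\frac{k}{\ell(m-1)}\Big[\ell-(\ell-1)\Big(\frac1t-\frac1{m-1}\Big)\Big]\le\frac{k}{m-1}<1 .
$$

Thus $J\ge\|x_P\|^2+(1-\eta)b'\Lambda$. By (6), it remains to prove

$$
\|x_P\|^2\ge(k+b'\eta)\Delta. \tag{8}
$$

The load bounds in Lemma 3 give

$$
\|x_P\|^2\ge\big((2k-1)^2+k-1\big)\delta^2=k(4k-3)\delta^2 .
$$

If $k\ge3$, we use $b'\eta\le k(\ell-1)/(m-1)\le k\ell/m$ to obtain

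$$
(k+b'\eta)\Delta\le k^2\delta^2\Big(\frac m\ell+1\Big)\le3k^2\delta^2\le k(4k-3)\delta^2 .
$$

If $k=2$, then $t=1$, $b'=m-3$, and $\eta=4/(m-1)^2$. Since $(m-1)^2-8(m-3)=(m-5)^2\ge0$, we have $b'\eta\le1/2$. By (6),

$$
(k+b'\eta)\Delta\le10\delta^2=k(4k-3)\delta^2 .
$$

This proves (8) and completes the induction. ∎

**Theorem 5 (Sharp relative guarantee).** *For every data set and every integer $b\ge1$,*

$$
\Big(1-\frac1b\Big)a_n\le d_{n,b}\le a_n .
$$

*No constant larger than $1-1/b$ is valid for all data sets, even on a feature space with one point. Given the forest of Lemma 1, a partition achieving the guarantee and its blockwise dual weights can be found with $O(n^2)$ arithmetic operations.*

**Proof.** *Guarantee.* Apply Proposition 4 to every tree of the forest with more than $b$ vertices, and leave the other trees unchanged. The new loads satisfy $\|x-x'\|^2\le\|x\|^2/b$. The positive edges divide $[n]$ into components $S$ of size at most $b$. Summing (3) over these components gives

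$$
\sum_SF(S)\ge2\langle x,x'\rangle-\|x'\|^2=\|x\|^2-\|x-x'\|^2\ge\Big(1-\frac1b\Big)F([n]).
$$

*Sharpness.* Let all features coincide. Place one target at the upper endpoint of the interval and the other $n-1$ at the lower endpoint. A block of size $s$ has minimum $B(1-1/s)$ if it contains the exceptional target, and zero otherwise. For $n>b$, the ratio $d_{n,b}/a_n$ equals $(1-1/b)/(1-1/n)$, which tends to $1-1/b$.

*Construction.* Return the original weights if $m\le b$, and zero weights if $b=1$. In Case 1 of Proposition 4, cut and recurse on both sides. In Case 2, return the better of the cut and the recursive solution used for (7). These choices do not involve $o$, and the same induction proves (5) with $\Lambda_b$ replaced by the error of this procedure.

The subproblems of each call are disjoint proper subtrees. There are therefore $O(n)$ calls, each using $O(n)$ operations. ∎

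*Interpreting the constant.* For constant decoders, fitting the mean of an iid block removes a fraction $1/b$ of the squared error in expectation. Theorem 5 shows that, with well-chosen blocks, an arbitrary Lipschitz class loses no more than this one-parameter class.

### 4.3 Additive Accuracy and Fitted Values

The extremal example in Theorem 5 has small risk. On an absolute scale, the convergence is faster.

**Theorem 6 (Additive guarantee).** *For every data set and every $b\ge1$, there is a partition into blocks $S$ of size at most $b$ with the following properties.*

1. *The minimizer on each block is $v_S^*+\mu_S$, where $\mu_S$ is a constant with $|\mu_S|\le2D/(b+1)$.*
2. *The loss satisfies $a_n-n^{-1}\sum_SF(S)\le2B/(b+1)^2$.*

*Conversely, whenever $2b$ divides $n$, some data set has $a_n-d_{n,b}\ge B/(4b^2)$.*

**Proof.** Starting from Lemma 1, apply Lemma 3 repeatedly until every tree has at most $b$ vertices. Each cut preserves $x_i+x_j$ on every surviving edge, so these sums remain at most $D$. In a tree of size $m$, some vertex has load at least $(m-1)\delta$, and its neighbors have load at least $\delta$. Every cut therefore satisfies

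$$
\delta\le\frac Dm,\qquad \Delta\le B\Big(\frac1\ell-\frac1m\Big). \tag{9}
$$

*Fitted values.* The final loads $x'$ satisfy $\sigma_ix_i'=y_i-v_i^*-\mu_S$ on each final tree $S$, for some constant $\mu_S$. The vector $v_S^*+\mu_S$ is feasible and has squared error $\|x_S'\|^2$. By (2), $\langle x_S-x_S',x_S'\rangle=0$, so (3) shows that this vector is optimal.

Suppose that a cut moves a vertex from a tree of size $m$ to one of size $m'\in\{k,\ell\}$. By Lemma 3 and (9), its signed load changes by at most

$$
\min\{D/m,\ D(1/m'-1/m)\}.
$$

For all cuts before the last, the second bound telescopes to at most $D/(b+1)$. For the last cut, the first bound is at most $D/(b+1)$. This proves the first assertion.

*Total loss.* By (4), the loss $F([n])-\sum_SF(S)=\|x\|^2-\|x'\|^2$ is the sum of $\Delta$ over all cuts. Put $c=2B/(b+1)^2$. We show by induction that a tree of size $m>b$ contributes at most $cm-B/m$. If $\ell\le b$, this follows from (9) and $B/\ell\le2B/m\le cm$. If $\ell>b$, the contribution is at most

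$$
ck+\Big(c\ell-\frac B\ell\Big)+B\Big(\frac1\ell-\frac1m\Big)=cm-\frac Bm .
$$

Summing over the initial trees proves the second assertion.

*Lower bound.* Let all features coincide. Place a fraction $\theta$ of the targets at the upper endpoint and the rest at the lower endpoint. A block of size $s\le b$ containing $j$ upper targets has minimum $Bj(1-j/s)\le Bj(1-1/b)$. Hence

$$
a_n=B\theta(1-\theta),\qquad d_{n,b}\le B\theta(1-1/b). \tag{10}
$$

Taking $\theta=1/(2b)$ completes the proof. ∎

## 5. Population Confidence Bounds

Now let the observations be iid, with the representation, pseudometric, and Lipschitz bound fixed in advance. Let $R_\kappa^*$ be the infimum of population MSE over the measurable $\kappa$-Lipschitz decoders. With $\operatorname{kl}$ denoting binary Kullback–Leibler divergence, put

$$
k_-(q,c)=\min\{p\in[0,q]:\operatorname{kl}(q\Vert p)\le c\}.
$$

We use two results of Kumar and Kargaran (2026):

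- For $\alpha\in(0,1)$ and any measurable statistic $d_n$ with $0\le d_n\le a_n$, the inequality $Bk_-(d_n/B,\log(1/\alpha)/n)\le R_\kappa^*$ holds with probability at least $1-\alpha$.
- On a compact metric feature space, $a_n\to R_\kappa^*$ almost surely. This is shown in the proof of their hierarchy theorem.

**Corollary 7 (Calibration with a fixed block size).** *Let $L_{n,b}$ and $L_n^{\rm full}$ be the confidence bounds obtained from $d_n=d_{n,b}$ and $d_n=a_n$. Then $\Pr\{L_{n,b}\le R_\kappa^*\}\ge1-\alpha$, and every sample satisfies*

$$
0\le L_n^{\rm full}-L_{n,b}\le\min\Big\{\frac{a_n}{b},\frac{2B}{(b+1)^2}\Big\}.
$$

*On a compact metric feature space, almost surely,*

$$
\liminf_{n\to\infty}L_{n,b}\ge R_\kappa^*-\min\Big\{\frac{R_\kappa^*}{b},\frac{2B}{(b+1)^2}\Big\}.
$$

**Proof.** Coverage follows from the first cited result. For $0<q\le1/2$ and $c>0$, the number $p=k_-(q,c)\in(0,q)$ solves $\operatorname{kl}(q\Vert p)=c$. Implicit differentiation and the mean value theorem give

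$$
\frac{dp}{dq}=\frac{p(1-p)}{q-p}\log\frac{q(1-p)}{p(1-q)}=\frac{p(1-p)}{\xi(1-\xi)}\in(0,1]
$$

for some $\xi\in(p,q)$. Thus $k_-(\cdot,c)$ is nondecreasing and $1$-Lipschitz on $[0,1/2]$. Since $a_n\le B/4$, the comparison follows from (1).

Pinsker's inequality gives $0\le a_n-L_n^{\rm full}\le B\sqrt{\log(1/\alpha)/(2n)}$. The second cited result now gives the limit. ∎

Blocks of size about $n^{1/4}$ therefore make the partition loss $O(n^{-1/2})$ on every feature space. Letting $\theta\downarrow0$ in (10) shows that the factor $1-1/b$ is also sharp at the population level.

## 6. Limits for Vector-Valued Targets

For $y_i\in\mathbb R^2$, define $F(S)$ using squared Euclidean error and the constraints $\|v_i-v_j\|\le d(u_i,u_j)$ for $i,j\in S$. The problem is still convex, invariant under translation, and defined by pairwise constraints. These properties do not suffice for (1).

The construction below uses an equilibrium stress, as in the theory of cable networks (Connelly, 1982). It also uses two-fold graph lifts (see Bilu and Linial, 2006).

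**Theorem 8 (No uniform guarantee in the plane).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For every $b$, some data set on a finite metric space, with targets in the unit disk, satisfies*

$$
a_n\ge c,\qquad d_{n,b}\le\varepsilon a_n .
$$

**Proof.** *The graph.* Put $\theta=\varepsilon/9$. Let $G_0$ be a finite connected patch of the hexagonal lattice with unit edges. Choose it large enough that at most a fraction $\theta$ of its vertices have degree below three.

We construct a finite connected covering graph $G$ of $G_0$ with girth greater than $b$. Suppose that the current graph has $N$ shortest cycles, of length $g$. A two-fold lift has no shorter cycle, and its $g$-cycles project onto $g$-cycles. In a uniformly random two-fold lift, each $g$-cycle yields two $g$-cycles or one $2g$-cycle, with equal probabilities. The expected number of $g$-cycles is thus $N$. Every disconnected lift has $2N$ of them, so some connected lift has fewer than $N$. Iterating gives $G$, and each lift preserves the degree proportions.

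*The data.* Use the $n$ vertices of $G$ as features, and let $y_i$ be the position of the image of $i$ in $G_0$. Edges at a common vertex meet at $120^\circ$, so two consecutive edges have displacement $\sqrt3$. Vertices at graph distance $s\ge2$ therefore satisfy

$$
\|y_i-y_j\|\le\sqrt3\,\lfloor s/2\rfloor+(s\bmod2)\le0.92\,s .
$$

Set $t=1/25$ and $\rho=\sqrt{1-t+t^2}$, so that $1-t\le\rho\le1-t/3$. Let the feature metric be $\rho$ times graph distance.

*Small blocks.* A set $S$ of at most $b$ vertices induces a forest. Root each of its trees. Define $v_i$ by moving every non-root target a distance $t$ toward its parent's target, leaving the roots fixed.

A child and its parent are then at distance $1-t$ if the parent is a root. Otherwise their squared distance is $(1-t)^2+t(1-t)+t^2=\rho^2$. Vertices at graph distance $s\ge2$ satisfy

$$
\|v_i-v_j\|\le0.92s+2t\le(1-t)s\le\rho s .
$$

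Thus $v$ is feasible on $S$. It follows that $F(S)\le t^2|S|$ and $d_{n,b}\le t^2$.

*The full sample.* Let $v$ be feasible on all of $G$, and put $r=y-v$. Every edge satisfies $\langle y_i-y_j,r_i-r_j\rangle\ge1-\rho\ge t/3$. There are at least $3(1-\theta)n/2\ge n$ edges. Summing over them gives

$$
\sum_i\langle r_i,z_i\rangle\ge\frac{tn}{3},\qquad z_i=\sum_{j\sim i}(y_i-y_j).
$$

The vector $z_i$ vanishes at vertices of degree three and has norm one at the others. Hence $\sum_i\|z_i\|^2\le\theta n$, and Cauchy–Schwarz gives $a_n\ge t^2/(9\theta)=t^2/\varepsilon$.

Finally, translate and rescale the targets into the unit disk, and rescale the metric by the same factor. This factor depends only on $G_0$, so the resulting lower bound $c$ is independent of $b$. ∎

## 7. Discussion and Limitations

*Finding the blocks.* Our construction starts from a solution of the full-sample problem. It produces a certificate that can be checked block by block using fewer than $n$ pairwise constraints, but it does not speed up the original optimization.

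It also provides a benchmark for grouping heuristics. At the largest block size in the PTB-XL experiment of Kumar and Kargaran, $b=128$, some partition retains more than $99.2\%$ of the minimum empirical MSE. Any larger shortfall is due to the grouping or the numerical bounds.

*Sampling assumptions.* Data-dependent blocks are not iid. They must be calibrated through the empirical minimum, as in Corollary 7, and their minima may not be inflated by the factor $b/(b-1)$ used for iid blocks.

*Blocks of equal size.* Our sharp results allow blocks smaller than $b$. A uniform guarantee survives when $b$ divides $n$ and all blocks must have size exactly $b$. Apply Theorem 5 with block size $s=\lceil\sqrt b\rceil$, list the resulting pieces consecutively around a circle, and cut the circle into arcs of length $b$ at a random offset. Each piece is split with probability at most $(s-1)/b$, so some offset retains a fraction at least $(1-b^{-1/2})^2$.

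We do not know whether $1-1/b$ is attainable with equal sizes. The optimal constant in Theorem 6 also remains open.

## 8. Conclusion

For scalar Lipschitz regression, the lack of a uniform relative guarantee at a fixed block size comes from choosing the blocks at random. In the worst case, random partitions retain a fraction $(b-1)/(n-1)$ of the minimum empirical risk, whereas the best partitions retain $(b-1)/b$. The best partitions also have additive loss of order $b^{-2}$ on every feature space. Both guarantees carry over to population confidence bounds, and both fail for two-dimensional targets.
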